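# Limits of Approximation for Facility Protection When Protection Is Imperfect and Capacity Is Finite

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the $1-1/e$ guarantee for the probabilistic facility protection problem of Medal, Pohl and Rossetti can be improved when protection is truly imperfect, meaning that no unit of capacity survives with probability above $q<1$. For coverage without capacities the best ratio is known to be $(1-e^{-q})/q$, which tends to 1 as $q\to0$. We show that capacities change the answer. The model allows unequal capacities, arbitrary non-negative utilities and an explicit list of hazard scenarios, and protection has diminishing returns. 1) With two capacity states, it is NP-hard to beat an explicit ratio $\rho(q)<(1-e^{-q})/q$, which equals $1-qe^{-q}$ for $q\ge1/2$. 2) For every $q$ and every number of capacity states, it is NP-hard to beat $3/4$, even if protection is continuously divisible. 3) With two capacity states, a linear programming algorithm comes within $3\times10^{-9}$ of $\rho(q)$ for all $q\ge0.9$ and achieves $0.719$ for small $q$. For every $q$, its ratio approaches $\rho(q)$ on instances whose capacities and demands have widely separated scales, a class that contains our hard instances.

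**Keywords:** Facility protection; Decision-dependent uncertainty; Hardness of approximation

## 1 Introduction

This paper studies the limits of efficient algorithms for the *probabilistic facility protection problem* (PFPP) of Medal *et al.* (2016). A planner divides a budget among facilities, a hazard destroys a random part of their capacity, and the remaining capacity is shipped to demand sites. The model has three features: (1) protection may take many levels, (2) a protected facility may still fail, and (3) a facility may have many capacity states. We ask which performance guarantees are possible when these features are present.

### 1.1 Background and Motivation

Medal *et al.* (2016) showed that the expected utility in the PFPP is submodular, so the greedy method of Nemhauser *et al.* (1978) guarantees $1-1/e\approx0.632$ of the optimum. Their experiments gave ratios above 0.95, which suggests that a much better guarantee might exist.

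The PFPP contains maximum coverage, for which $1-1/e$ is optimal unless P = NP (Feige, 1998). However, that reduction needs facilities that never fail once protected, which is an assumption the PFPP was designed to remove. It does not tell us what is possible when a protected facility survives with probability 0.9, or 0.01. Random failures smooth the objective, and in coverage problems they do make optimization easier. We show that much of this benefit disappears when capacity is finite.

### 1.2 Related Literature

The closest results concern coverage. Suppose that a site covered by $k$ chosen facilities is served with probability $1-(1-q)^k$. The optimal ratio is then $(1-e^{-q})/q$ (Barman *et al.*, 2021, extending Dudycz *et al.*, 2020). This problem is a PFPP with non-binding capacities, and to our knowledge it gives the strongest earlier hardness bound for imperfect protection. The bound becomes vacuous as $q\to0$.

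Dughmi *et al.* (2011) give a reason why small probabilities can help: under Poisson sampling, the expectation of a sum of matroid rank functions is concave. They also note that some budget-additive functions fall outside this class. Our results show that transportation with unequal capacities remains hard by a constant factor in the Poisson regime.

Our reduction builds on Label Cover and on the partition system of Feige (1998). The new ingredients are reserve facilities whose usefulness depends on the hidden labeling, and two devices that make this idea work under a single budget.

Our algorithm adapts tools from stochastic matching. Its relaxation follows Gamlath *et al.* (2019) and Huang and Shu (2021), and its analysis uses a version of the latter's converse to Jensen's inequality. Its shipping rule is the independent estimator of Tang *et al.* (2022), who obtained a ratio of 0.718 for fractional online matching. They also proved a limit of $3/4$ for online algorithms. That limit comes from ignorance of future arrivals, whereas ours is computational and allows shipping with full information. The rounding step is pipage rounding (Ageev and Sviridenko, 2004; Calinescu *et al.*, 2011).

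### 1.3 Contributions

For the model of Section 2, with all survival probabilities at most $q$, we obtain four results. (1) With two capacity states, we prove a hardness bound $\rho(q)$ that is strictly stronger than $(1-e^{-q})/q$ for every $q\in(0,1)$. (2) We prove that $3/4$ cannot be exceeded for any $q$, any number of capacity states, or any number of protection levels. (3) With two capacity states, we show that $\rho(q)$ is the exact threshold in the limit of separated scales. (4) With two capacity states and arbitrary scales, we locate the threshold within $3\times10^{-9}$ for $q\ge0.9$, and between $0.719$ and $0.75$ for small $q$.

## 2 Problem Description and Model

### 2.1 Mathematical Model

Each facility $j\in\mathcal J$ consists of $n$ units of capacity $c_j$, so it has $n+1$ capacity states. We treat $n$ as fixed. The planner chooses protection amounts $y_j\in[0,K-1]$ with $\sum_jy_j\le b$, where $K\ge2$ and $b$ are integers. Protection is *discrete* if the $y_j$ must be integers, and *divisible* otherwise.

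#### 2.1.1 Uncertainty

A hazard scenario $\omega$ is drawn from an explicit list with probabilities $\mathbb P(\omega)$. Given $\omega$, all units survive independently, and each unit of facility $j$ survives with probability $f_{j\omega}(y_j)$. The number $X_j$ of surviving units is therefore binomial. Each response function $f_{j\omega}$ is non-decreasing, concave and piecewise linear. In the discrete case its breakpoints are integers.

#### 2.1.2 Second Stage

Site $i$ has demand $d_i$ and receives utility $u_{ij}\ge0$ per unit shipped from $j$. Unmet demand has utility zero. The value of a capacity vector $\boldsymbol a$ is

$$
h(\boldsymbol a)=\max\Big\{\sum_{i,j}d_iu_{ij}x_{ij}:\ \sum_id_ix_{ij}\le a_j\ \ \forall j,\quad \sum_jx_{ij}\le1\ \ \forall i,\quad \boldsymbol x\ge0\Big\}.
$$

The PFPP maximizes $\mathcal Q(\boldsymbol y)=\mathbb E\,h\big((c_jX_j)_{j}\big)$. We denote its optimal value by OPT.

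**Definition 1.** An instance is *$q$-imperfect* if $f_{j\omega}\le q$ for all $j$ and $\omega$.

**Definition 2.** For $\zeta\in(0,1)$, an instance is *$\zeta$-separated* if, for every facility $j$, the sites with $u_{ij}>0$ can be split into two classes. The *small* sites have total demand at most $\zeta c_j$, and each *large* site has demand at least $c_j/\zeta$.

### 2.2 The Ratio $\rho(q)$

Throughout, $q\in(0,1)$ is rational, $\delta=1-q$, $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. Let $\Phi_n$ be the concave function that linearly interpolates the values

$$
\Phi_n(knq)=1-\delta^{kn},\qquad k=0,1,2,\dots
$$

Define

$$
\rho_n(q)=1-\max_{\lambda\ge0}e^{-\lambda}\Phi_n(\lambda).
$$

We write $\Phi=\Phi_1$ and $\rho=\rho_1$.

## 3 Hardness of Approximation

We first describe the idea for $n=1$ and $q\ge1/2$. In a good plan, each site has one large primary supplier, which fails with probability $1-q$. Many small reserve facilities are pooled over regions, and each region contains many independent primaries. A reserve of $1-q$ per unit of demand then serves almost everyone.

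In the instances that have no good plan, the primaries miss a site with probability $e^{-q}$. Moreover, a typical region is either entirely covered or entirely missed, so reserves are useful only with probability $e^{-q}$. The unserved fraction is $e^{-q}-e^{-q}(1-q)=qe^{-q}$.

A planner could try to avoid this loss in two ways. The first is to aim reserves at sites known to be poorly covered. We prevent this by letting the hazard scenario select the primaries. The second is to spend the whole budget on primaries, or on reserves. We prevent this by making each facility a reserve in one layer of the instance and a primary in all later layers.

### 3.1 Construction

A Label Cover instance consists of a simple biregular bipartite graph on $V\cup W$, alphabets $\Sigma$ and $S$, and a map $\pi_{vw}:\Sigma\to S$ for each edge. A labeling assigns labels from $\Sigma$ to $V$ and from $S$ to $W$. It satisfies the edge $vw$ if $\pi_{vw}$ maps the label of $v$ to the label of $w$.

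We use the following result (Arora *et al.*, 1998; Raz, 1998; for regularity, Feige, 1998). *For every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish the Yes case, where some labeling satisfies every edge, from the No case, where every labeling satisfies at most an $\eta$ fraction of the edges.* We call the elements of $S$ *directions*.

**Parameters.** Fix a rational $\kappa>0$, which will be the average number of primaries per site. Put

$$
\lambda=nq\kappa,\qquad \phi=1-\Phi_n(\lambda)\in(0,1).
$$

Let $\tau\le1/2$ be the reciprocal of an integer. Choose an integer $m\ge\max\{1,\lambda\}/\tau^2$ for which $A=\kappa m$ is an integer. Set $H=A/\tau^2$ and $\eta=(\tau^2/(\lambda A))^2$, and take a Label Cover instance for this $\eta$. Finally, set $M=|S|/\tau^3$ and choose an integer $N\ge(A^2+m^{M^2})/(q\tau^2)$.

Let $\mathcal P=[M]^2$. We call its elements *positions*, and write $r(p)$ for the row of position $p$.

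**Frames.** We build layers $\ell=1,\dots,H$ in order. Each layer has a set $T_\ell$ of *tokens*, which are the names by which later layers refer to its facilities. Every token includes a vertex of $V$. There is also a set $T_0=[N]\times V$ of tokens with no facilities.

A *frame* of layer $\ell$ is an outcome of the following experiment.

1. Draw $w_1,\dots,w_M\in W$ independently and uniformly.
2. Independently for each $p\in\mathcal P$ and $a\in[A]$, draw a token $t_{p,a}$ as follows.
   - Choose a layer $\ell'$, with probability $\tau(1-\tau)^{\ell-1-\ell'}$ for $1\le\ell'<\ell$ and probability $(1-\tau)^{\ell-1}$ for $\ell'=0$.
   - Choose a uniform neighbor $v$ of $w_{r(p)}$.
   - Choose a uniform token of $T_{\ell'}$ among those with vertex $v$.

We list frames with multiplicity, so that a uniform frame has the distribution of this experiment.

**Sites and regions.** A site of layer $\ell$ is a pair $(F,\chi)$, where $F$ is a frame and $\chi\in\mathbb Z_m^{\mathcal P\times S}$. An *orientation* is a vector $o\in S^M$. A *region* with orientation $o$ is obtained by fixing the frame and all coordinates of $\chi$ except $\chi_{p,o_{r(p)}}$, $p\in\mathcal P$. Each orientation partitions the sites of a frame into $m^{M^2(|S|-1)}$ regions, which we number arbitrarily.

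The set $T_\ell$ consists of all tuples

$$
(\text{frame of layer }\ell,\ \text{region number},\ \text{element of }[N],\ \text{vertex of }V).
$$

**Scenarios.** Let $\Pi=\prod_{\ell=1}^H|T_\ell|$. A scenario is a uniformly random tuple $\omega=(p_1,\dots,p_H,k)\in\mathcal P^H\times\mathbb Z_\Pi$. Its *signature in layer $\ell$* is

$$
\Big((p_{\ell'})_{\ell'\ne\ell},\ k\bmod \Pi/|T_\ell|\Big).
$$

It is essential that this signature omits $p_\ell$. The entry $k$ only serves to give all layers the same cost.

**Facilities.** Layer $\ell$ has one facility for each combination of a signature, a token of $T_\ell$, a label $\sigma\in\Sigma$ and an orientation. A facility is *active* if its signature equals that of the scenario. Active facilities have response $q\min\{y,1\}$, and inactive facilities have response 0. The budget is $b=HM^{2(H-1)}\Pi$, which is one unit per signature and token in each layer.

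Consider a facility of layer $\ell'$ with token $t$, vertex $v$ and label $\sigma$. It can serve two kinds of sites.

- *As a reserve,* it serves the region of layer $\ell'$ specified by its orientation and by the frame and region number in $t$.
- *As a primary,* it serves sites in each layer $\ell>\ell'$. Let $p=p_\ell$ be the position recorded in its signature. The facility *reaches* the site $(F,\chi)$ *in direction* $s$ if, for some $a\in[A]$, the frame $F$ has
$$
t_{p,a}=t,\qquad s=\pi_{vw_{r(p)}}(\sigma),\qquad \chi_{p,s}\equiv a\pmod m.
$$

A site is *covered* if it is reached by a facility with a surviving unit.

**Demands and utilities.** The sites of layer $\ell$ share a total demand $D_\ell$ equally, and its facilities have unit capacity $c_\ell$, where

$$
D_1=1,\qquad c_\ell=\frac{\phi D_\ell}{nq|T_\ell|},\qquad D_{\ell+1}=\frac{\tau c_\ell}{H}.
$$

A site of layer $\ell$ has utility $1/(HD_\ell)$ for the facilities that can serve it, and utility 0 for all others. We ignore shipments of zero utility. Thus $1-\mathcal Q(\boldsymbol y)$ is the expected unserved fraction of demand, averaged over the layers.

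The ratio of $c_\ell$ to the demand of one site of layer $\ell$ is $\phi m^{M^2}/(nqN|V|)\le\tau$. The $D_\ell$ are therefore decreasing, and $\sum_{\ell'>\ell}D_{\ell'}\le\tau c_\ell$. Hence the instance is $\tau$-separated.

Each frame is generated by a constant number of uniform choices from sets of polynomial size. Since $H$ is constant, the construction takes polynomial time.

### 3.2 The Yes Case

**Lemma 1.** *In the Yes case, some feasible $\boldsymbol y\in\{0,1\}^{\mathcal J}$ has $\mathcal Q(\boldsymbol y)\ge1-5\tau$.*

*Proof.* See Appendix A. □

### 3.3 The No Case

Fix any real allocation $\boldsymbol y\ge0$ within the budget. We may assume that all $y_j\le1$. For a scenario $\omega$, let $z_\ell$ be the total protection of the active facilities of layer $\ell$, divided by $|T_\ell|$. Define the moving average

$$
\bar z_1=0,\qquad \bar z_{\ell+1}=(1-\tau)\bar z_\ell+\tau z_\ell. \tag{1}
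$$

The quantity $z_\ell$ measures the reserves of layer $\ell$, and $\bar z_\ell$ measures its primaries. The recursion and the budget give

$$
\sum_\ell\bar z_\ell\le\sum_\ell z_\ell,\qquad \mathbb E_\omega\frac1H\sum_\ell z_\ell\le1. \tag{2}
$$

For a scenario and a site $(F,\chi)$, let $\gamma_s$ be the probability that no facility reaching the site in direction $s$ has a surviving unit. Different directions involve disjoint sets of facilities, so the site is uncovered with probability $\Gamma=\prod_s\gamma_s$. Put $\theta_s=1-\mathbb E_\chi\gamma_s$ and $\Theta=\max_s\theta_s$.

First, no single direction provides much coverage.

**Lemma 2.** *In the No case, for every scenario and every layer $\ell$,*

$$
\mathbb E_F\Theta\le2\tau(1+\bar z_\ell),\qquad \mathbb E_{F,\chi}\Gamma\ge e^{-\lambda\bar z_\ell}-\mathbb E_F\Theta.
$$

*Proof.* See Appendix A. □

Second, reserves cannot be directed to the uncovered sites.

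**Lemma 3.** *In the No case, the expected unserved fraction of layer $\ell$ is at least*

$$
\mathbb E_\omega\Big[e^{-\lambda\bar z_\ell}(1-\phi z_\ell)_+-4\tau(1+\bar z_\ell)\Big]-3\tau.
$$

*Proof.* See Appendix A. □

Third, dividing the budget unevenly among the layers gains almost nothing.

**Lemma 4.** *There are positive constants $C$ and $C'$, depending only on $\lambda$ and $\phi$, such that every non-negative sequence $z_1,\dots,z_H$ with moving average (1) satisfies*

$$
\frac1H\sum_\ell e^{-\lambda\bar z_\ell}(1-\phi z_\ell)_+\ \ge\ e^{-\lambda}(1-\phi)-C'\Big(\frac1H\sum_\ell z_\ell-1\Big)-C\tau.
$$

*Proof.* See Appendix A. □

### 3.4 Main Result

**Theorem 1.** *For every $n\ge1$, rational $q\in(0,1)$ and $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following two cases of the PFPP:*

- *some $\boldsymbol y\in\{0,1\}^{\mathcal J}$ within the budget has $\mathcal Q(\boldsymbol y)\ge1-\varepsilon$;*
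- *every real $\boldsymbol y\ge0$ within the budget has $\mathcal Q(\boldsymbol y)\le\rho_n(q)+\varepsilon$.*

*This holds for $\varepsilon$-separated instances in which every response function is either $0$ or $q\min\{y,1\}$.*

*Proof.* See Appendix A. □

**Corollary 1.** *Fix $K\ge2$, and let protection be discrete or divisible. Unless P = NP, no polynomial-time algorithm for $q$-imperfect instances has a constant ratio greater than $\min\{\rho_n(q),3/4\}$. The same holds for randomized algorithms unless NP = RP. Moreover,*

$$
\rho(q)\le1-qe^{-q}<\frac{1-e^{-q}}{q}, \tag{3}
$$

*and the first inequality is an equality for $q\ge1/2$.*

*Proof.* See Appendix A. □

*Remark 1.* The utilities in the construction can be expressed through travel times. Place each facility at distance 1 from the sites it can serve, and put all other pairs of points at distance 2. This is a metric. Each site then has its own constant utility for deliveries that arrive within time 1, and zero utility afterward.

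## 4 Solution Method

This section shows that Theorem 1 is close to the best possible hardness result.

### 4.1 Linear Relaxation

Let $\lambda_{j\omega}$ represent the expected number of surviving units of facility $j$ in scenario $\omega$. Let $x_{ij\omega}$ represent the expected share of site $i$ that it serves. Consider the program

$$
\begin{aligned}
\max\quad&\sum_\omega\mathbb P(\omega)\sum_{i,j}d_iu_{ij}x_{ij\omega}&&&&\text{(4a)}\\
\text{s.t.}\quad&\sum_id_ix_{ij\omega}\le c_j\lambda_{j\omega},\qquad \lambda_{j\omega}\le nf_{j\omega}(y_j)&&\forall j,\omega,&&\text{(4b)}\\
&\sum_{j\in T}x_{ij\omega}\le\Phi\Big(\sum_{j\in T}\lambda_{j\omega}\Big)&&\forall i,\omega,\ T\subseteq\mathcal J,&&\text{(4c)}\\
&\sum_jy_j\le b,\qquad 0\le y_j\le K-1,\qquad \boldsymbol x,\boldsymbol\lambda\ge0.&&&&\text{(4d)}
\end{aligned}
$$

This is the continuous version of the mean-value model of Medal *et al.* (2016), strengthened by (4c). These constraints express that a set of facilities can serve a site only when one of its units survives.

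**Lemma 5.** *For a $q$-imperfect instance, program (4) can be solved in polynomial time, and its value is at least* OPT.

*Proof.* See Appendix A. □

**Algorithm 1.**

1. Solve (4). If protection is divisible, return $\boldsymbol y$.
2. While two coordinates of $\boldsymbol y$ are fractional, move protection between them until one becomes an integer. Choose the direction at random so that the expected change is zero.
3. Round up the remaining fractional coordinate, if any, and return $\boldsymbol y$.

### 4.2 Performance Guarantee

Let $P_0,P_1,\dots$ be independent Poisson variables with mean $q$. Define

$$
Y_k=\sum_{l=0}^{k-1}\delta^lP_l,\qquad \beta(q)=\inf_{k\ge1}\frac{\mathbb E\min\{1,Y_k\}}{1-\delta^k}.
$$

**Theorem 2.** *Suppose that the instance is $q$-imperfect, and that either $n=1$ or protection is divisible. Then Algorithm 1 returns a feasible $\boldsymbol y$ with $\mathbb E\,\mathcal Q(\boldsymbol y)\ge\beta(q)\,\mathrm{OPT}$. If the instance is also $\zeta$-separated, then $\mathbb E\,\mathcal Q(\boldsymbol y)\ge(1-2\sqrt\zeta)\,\rho(q)\,\mathrm{OPT}$.*

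*Proof.* See Appendix A. □

**Lemma 6.** *If $q\ge2/3$ and $r=\lfloor1/(1-q)\rfloor$, then*

$$
\beta(q)\ge1-qe^{-q}-\frac1{r\,(r+1)!}.
$$

*Also, $\liminf_{q\to0}\beta(q)\ge1-e^{-\gamma}/2>0.719$, where $\gamma$ is Euler's constant.*

*Proof.* See Appendix A. □

## 5 Comparison of the Bounds

Table 1 compares the bounds for two capacity states. The earlier guarantee of $1-1/e\approx0.6321$ applies in every row.

**Table 1:** Hardness bounds (rounded up) and guarantees (rounded down).

| $q$ | Earlier hardness, $(1-e^{-q})/q$ | Hardness from Corollary 1 | Guarantee of Algorithm 1 |
|---|---|---|---|
| $\to0$ | 1 | 0.7500 | 0.7192 |
| 0.75 | 0.7036 | 0.6458 | 0.6436 |
| 0.80 | 0.6884 | 0.6406 | 0.6402 |
| 0.90 | 0.6594 | 0.6341 | 0.6340 |

For $q\ge0.9$, the unrounded bounds in the last two columns differ by at most $1/(10\cdot11!)<3\times10^{-9}$. On $\zeta$-separated instances, the threshold lies between $(1-2\sqrt\zeta)\rho(q)$ and $\rho(q)$ for every $q$. It therefore converges to $\rho(q)$ as $\zeta\to0$.

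## 6 Conclusions and Future Work

This paper showed that imperfect protection leaves only limited room to improve the $1-1/e$ guarantee for the PFPP. With two capacity states and $q=0.9$, the best achievable ratio is $0.634087\ldots$, under the complexity assumptions of Corollary 1. No choice of $q$, of the number of capacity states, or of the number of protection levels permits a ratio above $3/4$.

### 6.1 Discussion

In coverage without capacities, a small failure probability $\delta$ raises the optimal ratio above $1-1/e$ by about $(1-2/e)\delta$. With capacities and two capacity states, the increase is only $\delta^2/(2e)+O(\delta^3)$. Pooled reserves let the optimal plan repair nearly all failures, and finding the right pools is itself hard.

Our instances use very unequal capacities, many hazard scenarios and a general metric. They do not conflict with the good results that Medal *et al.* (2016) observed for equal facilities on geographic data.

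### 6.2 Future Work

We have not determined the exact threshold for instances that are not separated. In particular, the gap between $0.719$ and $0.75$ for small $q$ remains open. It would also be useful to know whether $\rho(q)$ remains a hardness bound when there is only one hazard scenario.

## References

Ageev, A. A. and Sviridenko, M. I. (2004) Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, **8**, 307–328.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998) Proof verification and the hardness of approximation problems. *Journal of the ACM*, **45**(3), 501–555.

Arratia, R., Barbour, A. D., and Tavaré, S. (2003) *Logarithmic Combinatorial Structures: A Probabilistic Approach*, European Mathematical Society.

Barman, S., Fawzi, O., and Fermé, P. (2021) Tight approximation guarantees for concave coverage problems. *STACS*. arXiv:2010.00970.

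Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2011) Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, **40**(6), 1740–1766.

Dudycz, S., Manurangsi, P., Marcinkowski, J., and Sornat, K. (2020) Tight approximation for proportional approval voting. *IJCAI*.

Dughmi, S., Roughgarden, T., and Yan, Q. (2011) From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. *STOC*. arXiv:1103.0040.

Feige, U. (1998) A threshold of ln n for approximating set cover. *Journal of the ACM*, **45**(4), 634–652.

Gamlath, B., Kale, S., and Svensson, O. (2019) Beating greedy for stochastic bipartite matching. *SODA*. arXiv:1909.12760.

Huang, Z. and Shu, X. (2021) Online stochastic matching, Poisson arrivals, and the natural linear program. *STOC*. arXiv:2103.13024.

Medal, H. R., Pohl, E. A., and Rossetti, M. D. (2016) Allocating protection resources to facilities when the effect of protection is uncertain. *IIE Transactions*, **48**(3).

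Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978) An analysis of approximations for maximizing submodular set functions – I. *Mathematical Programming*, **14**, 265–294.

Raz, R. (1998) A parallel repetition theorem. *SIAM Journal on Computing*, **27**(3), 763–803.

Tang, Z. G., Wu, H., and Wu, J. (2022) (Fractional) online stochastic matching via fine-grained offline statistics. *STOC*. arXiv:2204.06851.

## A Proofs

*Proof.* **Lemma 1.** Let the labels $\sigma^*(v)$ and $s^*(w)$ satisfy every edge. Call $(s^*(w_1),\dots,s^*(w_M))$ the *correct* orientation of a frame. For each layer, signature and token, protect the facility that has label $\sigma^*(v)$ and the correct orientation of the token's frame. This uses exactly the budget. In every scenario, each token outside $T_0$ has exactly one active protected facility.

Each facility with a surviving unit first serves the unmet demand of all sites it reaches. This takes at most a $\tau$ fraction of its surviving capacity. It uses the rest in its region.

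Fix a scenario and a layer $\ell$, and put $p=p_\ell$. Call a frame *good* if $t_{p,1},\dots,t_{p,A}$ are distinct and lie outside $T_0$. The fraction of frames that are not good is at most $A(1-\tau)^{\ell-1}+A^2/N$. Averaged over the layers, this is at most $A/(\tau H)+A^2/N\le2\tau$.

Consider a correctly oriented region of a good frame. The coordinate $\chi_{p,s^*(w_{r(p)})}$ divides it into $m$ equal parts. The active protected facilities reaching one part correspond to one residue class of $[A]$ modulo $m$. These classes are disjoint, their sizes are $\lfloor\kappa\rfloor$ or $\lceil\kappa\rceil$, and their mean size is $\kappa$. The uncovered fraction $U$ of the region is therefore an average of $m$ independent indicators, with

$$
\mathbb EU=1-\Phi_n(\lambda)=\phi,\qquad \operatorname{Var}U\le1/m\le\tau^2.
$$

The region has $N|V|$ active protected reserves, and its demand is $D_\ell N|V|/|T_\ell|$. Let $Z$ be their surviving capacity divided by this demand. Then $\mathbb EZ=\phi$ and $\operatorname{Var}Z\le\phi^2/(nqN|V|)\le\tau^2$. The expected unserved fraction of the region is at most

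$$
\mathbb E\big(U-(1-\tau)Z\big)_+\le\mathbb E|U-\phi|+\mathbb E|Z-\phi|+\tau\phi\le3\tau.
$$

Adding the frames that are not good gives $5\tau$. □

*Proof.* **Lemma 2.** Fix the scenario and the layer. Write $p=p_\ell$, $w=w_{r(p)}$ and $t_a=t_{p,a}$. Let $y(t)$ be the total protection of the active facilities with token $t$. Let $y_s(t_a)$ be the part of $y(t_a)$ whose labels project to $s$ along the edge to $w$.

By biregularity, a token drawn from layer $\ell'$ is uniform in $T_{\ell'}$. Hence $\mathbb E_F\,y(t_a)=\bar z_\ell$. A union bound gives

$$
\theta_s\le\frac1m\sum_{a\in[A]}\min\{1,nq\,y_s(t_a)\}. \tag{5}
$$

*First inequality.* Put $R=A/\tau$, and call $t$ *light* if $y(t)\le R$. By Markov's inequality, all the $t_a$ are light except with probability at most $\tau\bar z_\ell$.

Construct a random partial labeling as follows. For $v\in V$, draw a layer and a token $t$ with vertex $v$, as in the frame experiment. If $t$ is light, choose each active facility $j$ with token $t$ with probability $y_j/R$, and give $v$ the label of the chosen facility. In all other cases leave $v$ unlabeled. For each vertex of $W$, run this procedure afresh at a uniform neighbor and project the result.

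Given $w$, the tokens $t_a$ and $t_{a'}$ are independent for $a\ne a'$. The expected fraction of satisfied edges is therefore the left side of

$$
\frac1{R^2}\,\mathbb E_F\Big[\mathbf 1\{t_a,t_{a'}\text{ light}\}\sum_sy_s(t_a)\,y_s(t_{a'})\Big]\le\eta, \tag{6}
$$

and the inequality holds because we are in the No case.

Let $U_{as}=\min\{1,nq\,y_s(t_a)\}$ if $t_a$ is light, and $U_{as}=0$ otherwise. We expand the square below, using $\sum_sU_{as}^2\le nq\,y(t_a)$ for the diagonal terms and (6) for the others:

$$
\mathbb E_F\sum_s\Big(\frac1m\sum_aU_{as}\Big)^2\le\frac{\lambda\bar z_\ell}{m}+(\lambda R)^2\eta\le\tau^2(\bar z_\ell+1).
$$

By (5) and the Cauchy–Schwarz inequality,

$$
\mathbb E_F\Theta\le\tau\bar z_\ell+\tau\sqrt{1+\bar z_\ell}\le2\tau(1+\bar z_\ell).
$$

*Second inequality.* Given $F$, each $\gamma_s$ depends only on $\chi_{p,s}$. Thus $\mathbb E_\chi\Gamma=\prod_s(1-\theta_s)$. Since $\theta_s\in[0,1]$, we have

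$$
0\le e^{-\theta_s}-(1-\theta_s)\le\theta_s^2/2\le\Theta(1-e^{-\theta_s}).
$$

Ordering $S$ and replacing one factor at a time gives

$$
\prod_se^{-\theta_s}-\prod_s(1-\theta_s)\le\Theta\sum_s(1-e^{-\theta_s})\prod_{s'<s}e^{-\theta_{s'}}\le\Theta.
$$

By (5), $\mathbb E_F\sum_s\theta_s\le\lambda\bar z_\ell$. Jensen's inequality completes the proof. □

*Proof.* **Lemma 3.** Condition on every entry of the scenario except $p=p_\ell$, which remains uniform in $\mathcal P$. This fixes the active facilities of layer $\ell$, and hence $z_\ell$. Put

$$
g=\mathbb E_p\mathbb E_{F,\chi}\Gamma,\qquad \Delta=\mathbb E_p\mathbb E_F\Theta.
$$

For a site $i$ and a position $p$, let $\Gamma^{-s}(i,p)=\prod_{s'\ne s}\gamma_{s'}$. For every frame and every $s$,

$$
\mathbb E_\chi\Gamma^{-s}=\prod_{s'\ne s}(1-\theta_{s'})\le\mathbb E_\chi\Gamma+\Theta. \tag{7}
$$

Define

$$
G(i)=\frac1M\sum_{r=1}^M\ \max_{s\in S}\ \frac1M\sum_{p:\,r(p)=r}\Gamma^{-s}(i,p).
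$$

*Step 1: $G$ is not much larger than $g$ at most sites.* Let $i$ be a uniform site of layer $\ell$. The term $\Gamma^{-s}(i,p)$ depends only on $w_{r(p)}$ and on the tokens and coordinates at position $p$. Given $w_r$, each inner average is thus an average of $M$ independent variables in $[0,1]$, and it has variance at most $1/M$.

The largest deviation of these $|S|$ averages from their conditional means consequently has expectation at most $\sqrt{|S|/M}\le\tau$. The right side of (7) does not depend on $s$, so $\mathbb E_iG(i)\le g+\Delta+\tau$.

The $M$ rows are independent, so $\operatorname{Var}G\le1/M$. Call $i$ *typical* if $G(i)\le g+\Delta+2\tau$. By Chebyshev's inequality, the fraction of atypical sites is at most $1/(M\tau^2)\le\tau$.

*Step 2: the served demand.* Count all covered sites and all atypical sites as fully served. Their expected share of the layer is at most $1-g+\tau$. The other sites can be served only by active facilities of layer $\ell$.

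Let $j$ be such a facility, with orientation $o$, and suppose that its region contains a typical site $i$. All sites of the region agree with $i$ in the coordinates $\chi_{p,s}$ with $s\ne o_{r(p)}$. If $i$ is covered in one of these directions, the whole region is covered. The probability that the region contains an uncovered site is therefore at most

$$
\mathbb E_p\,\Gamma^{-o_{r(p)}}(i,p)\le G(i)\le g+\Delta+2\tau.
$$

This event depends only on $p$ and on survival in earlier layers. It is independent of the surviving capacity of $j$, because the signature of $j$ omits $p_\ell$.

The expected capacities of the active facilities of layer $\ell$ sum to $\phi z_\ell D_\ell$. For any shipping plan, the expected unserved fraction is thus at least

$$
g-\tau-\phi z_\ell(g+\Delta+2\tau).
$$

Use this bound when $\phi z_\ell\le1$, and the bound 0 otherwise. In both cases the fraction is at least $g(1-\phi z_\ell)_+-\Delta-3\tau$.

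Lemma 2 gives $g\ge\mathbb E_pe^{-\lambda\bar z_\ell}-\Delta$ and $\Delta\le2\tau\,\mathbb E_p(1+\bar z_\ell)$. Substituting these bounds and averaging over the remaining entries of the scenario proves the lemma. □

*Proof.* **Lemma 4.** Let $\psi(x)=e^{-\lambda x}(1-\phi x)$ and $z'_\ell=\min\{z_\ell,1/\phi\}$. Then

$$
e^{-\lambda\bar z_\ell}(1-\phi z_\ell)_+=\psi(\bar z_\ell)-\phi\,e^{-\lambda\bar z_\ell}(z'_\ell-\bar z_\ell). \tag{8}
$$

We first show that the last term nearly telescopes. We have $\bar z_{\ell+1}\ge\bar z_\ell+\tau(z'_\ell-\bar z_\ell)\ge\bar z_\ell/2$. Taylor's theorem gives

$$
e^{-\lambda\bar z_{\ell+1}}\le e^{-\lambda\bar z_\ell}-\lambda\tau e^{-\lambda\bar z_\ell}(z'_\ell-\bar z_\ell)+\lambda\tau^2C_1,
$$

where $C_1=\frac\lambda2\sup_{x\ge0}(x+1/\phi)^2e^{-\lambda x/2}$. Summing over $\ell$ and using $H\ge1/\tau^2$, we obtain

$$
\frac1H\sum_\ell e^{-\lambda\bar z_\ell}(z'_\ell-\bar z_\ell)\le\frac1{\lambda\tau H}+C_1\tau\le C\tau,\qquad C=\frac1\lambda+C_1.
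$$

Next, put $C'=-\psi'(1)=e^{-\lambda}(\lambda(1-\phi)+\phi)$. The function $\psi$ is convex on $[0,1/\phi]$, an interval that contains 1. For $x\ge1/\phi$ we have $\psi'(x)\ge-\phi e^{-\lambda}\ge-C'$. Hence

$$
\psi(x)\ge\psi(1)-C'(x-1)\qquad\text{for all }x\ge0.
$$

Insert both estimates into (8), and use $\sum_\ell\bar z_\ell\le\sum_\ell z_\ell$. □

*Proof.* **Theorem 1.** Choose a rational $\kappa>0$ such that $\lambda=nq\kappa$ satisfies $1-e^{-\lambda}\Phi_n(\lambda)\le\rho_n(q)+\varepsilon/2$.

In the No case, average Lemma 3 over the layers and apply Lemma 4 in each scenario. By (2),

$$
1-\mathcal Q(\boldsymbol y)\ge e^{-\lambda}(1-\phi)-(C+11)\tau=e^{-\lambda}\Phi_n(\lambda)-(C+11)\tau.
$$

Choose $\tau$ with $(C+11)\tau\le\varepsilon/2$. This gives the second case of the theorem, and Lemma 1 gives the first. The instance is $\tau$-separated, and hence $\varepsilon$-separated. □

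*Proof.* **Corollary 1.** Suppose that an algorithm has a constant ratio above $\rho_n(q)$. For small $\varepsilon$, it returns an allocation with $\mathcal Q(\boldsymbol y)>\rho_n(q)+\varepsilon$ in the Yes case.

We can detect this without evaluating $\mathcal Q$. The No assumption was used only in (6), so such an allocation violates (6) for some scenario and layer. No allocation does so in the No case. The left side of (6) can be computed in polynomial time, so the algorithm decides Label Cover. A randomized algorithm returns such an allocation with constant probability, because $\mathcal Q\le1$, and this gives NP = RP.

For the bound $3/4$, note that a $q'$-imperfect instance is $q$-imperfect whenever $q'\le q$. Choose a rational $q'\le q$ and an integer $k$ such that $\lambda=knq'$ is arbitrarily close to $\ln2$. Since $(1-q')^{kn}\le e^{-\lambda}$, we have $\rho_n(q')\le1-e^{-\lambda}(1-e^{-\lambda})$, which is arbitrarily close to $3/4$.

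Taking $\lambda=q$ gives the first inequality in (3). The second follows from

$$
1-e^{-q}-q(1-qe^{-q})=(1-q)\big(1-(1+q)e^{-q}\big)>0.
$$

Finally, the derivative of $e^{-\lambda}\Phi(\lambda)$ has the sign of $\Phi'-\Phi$, which is positive on $(0,q)$. If $q\ge1/2$, then $\Phi'\le\delta\le q\le\Phi$ beyond $q$, so the maximum is attained at $\lambda=q$. □

*Proof.* **Lemma 5.** On $[0,nq|\mathcal J|]$, the function $\Phi(x)$ is the minimum of the affine functions $1-\delta^k+\delta^k(x-kq)$ for $0\le k\le n|\mathcal J|$. Thus (4c) is equivalent to

$$
\sum_j(x_{ij\omega}-\delta^k\lambda_{j\omega})_+\le1-\delta^k(1+kq)\qquad\forall i,\omega,k.
$$

With auxiliary variables, this gives a linear program of polynomial size.

Take an optimal allocation, and set $\lambda_{j\omega}=nf_{j\omega}(y_j)$. Let $x_{ij\omega}$ be the conditional expectation of an optimal second-stage solution. The objective then equals OPT, and (4b) and (4d) hold.

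The left side of (4c) is at most the probability that some unit in $T$ survives. Simulate a unit with survival probability $f\le q$ by marking it with probability $f/q$, and letting a marked unit survive with probability $q$. If $L$ units of $T$ are marked, the probability of a survivor is

$$
\mathbb E\,\Phi(qL)\le\Phi(q\,\mathbb EL)=\Phi\Big(\sum_{j\in T}\lambda_{j\omega}\Big).\qquad\square
$$

The remaining proofs use a standard comparison. For a finite measure $\nu$ on $(0,\infty)$, let $Z_\nu$ be the sum of the points, or *jumps*, of a Poisson process with intensity $\nu$. Then

$$
\int\min\{\xi,a\}\,d\nu\ge\int\min\{\xi,a\}\,d\nu^*\ \ \forall a\ge0
\quad\Longrightarrow\quad
\mathbb E\min\{1,Z_\nu\}\ge\mathbb E\min\{1,Z_{\nu^*}\}. \tag{9}
$$

Indeed, put $\nu_t=t\nu+(1-t)\nu^*$. The derivative of $\mathbb E\min\{1,Z_{\nu_t}\}$ in $t$ is $\mathbb E\int\min\{\xi,(1-Z_{\nu_t})_+\}\,d(\nu-\nu^*)$, which is non-negative.

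*Proof.* **Theorem 2.** Take the optimal solution of (4). We may assume that $\lambda_{j\omega}=nf_{j\omega}(y_j)$, since increasing $\lambda_{j\omega}$ to this value preserves feasibility. Fix $\omega$ and omit it from the notation.

*A shipping rule.* Each surviving unit of $j$ offers site $i$ the share $\xi_{ij}=x_{ij}/\lambda_j$, with $0/0=0$. By (4b), the offers respect capacity. Each site accepts offers in decreasing order of utility until its demand is met. Its utility is

$$
d_i\int_0^\infty\min\Big\{1,\sum_{j:\,u_{ij}>u}\xi_{ij}X_j\Big\}\,du. \tag{10}
$$

Its contribution to (4a) is $d_i\int_0^\infty\sum_{j:\,u_{ij}>u}x_{ij}\,du$. It therefore suffices to compare the two integrands for a fixed site $i$ and a fixed set $T$ of facilities.

Replacing a Bernoulli variable by a Poisson variable with the same mean cannot increase the expectation of a concave function. In this comparison we may thus take the $X_j$ to be independent Poisson variables with means $\lambda_j$.

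*General instances.* Let $\mu=\sum_{j\in T}x_{ij}$, which is less than 1 by (4c). Choose $\lambda^*$ with $\Phi(\lambda^*)=\mu$. For $a\ge0$, let $\Lambda$ be the sum of $\lambda_j$ over those $j\in T$ with $\xi_{ij}>a$. By (4c),

$$
\sum_{j\in T}\lambda_j(\xi_{ij}-a)_+\le\Phi(\min\{\Lambda,\lambda^*\})-a\Lambda\le\int_0^{\lambda^*}(\Phi'(x)-a)_+\,dx.
$$

Let $\nu$ place mass $\lambda_j$ at $\xi_{ij}$ for each $j\in T$. Let $\nu^*$ be the image under $\Phi'$ of Lebesgue measure on $[0,\lambda^*]$. Both measures have first moment $\mu$, so the last display is the hypothesis of (9).

Write $B(\lambda^*)=\mathbb E\min\{1,Z_{\nu^*}\}$. At $\lambda^*=kq$, the variable $Z_{\nu^*}$ has the law of $Y_k$, so $B\ge\beta(q)\Phi$ there. Between $kq$ and $(k+1)q$, the derivative of $B$ is $\mathbb E\min\{\delta^k,(1-Z_{\nu^*})_+\}$, which is non-increasing. On this interval $B$ is concave and $\Phi$ is linear, so the inequality holds throughout. The expected integrand of (10) is therefore at least $\beta(q)\mu$.

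*Separated instances.* We change the offers. A surviving unit offers share 1 to each of its small sites, and share $(1-\sqrt\zeta)\xi_{ij}$ to each large site. This respects capacity because $\zeta\le\sqrt\zeta$. For a large site, $\xi_{ij}\le c_j/d_i\le\zeta$.

Let $\Lambda$ be the sum of $\lambda_j$ over those $j\in T$ for which $i$ is small. Let $\mu\le1$ be the sum of $x_{ij}$ over the other facilities in $T$, and let $Z$ be their total offer. Then $\mathbb EZ=(1-\sqrt\zeta)\mu$ and $\operatorname{Var}Z\le\zeta\mu$. Since

$$
(Z-1)_+\le\frac{(Z-\mathbb EZ)^2}{4(1-\mathbb EZ)},\qquad 1-\mathbb EZ\ge\sqrt\zeta,
$$

we get $\mathbb E\min\{1,Z\}\ge(1-2\sqrt\zeta)\mu$. The expected accepted share from $T$ is thus at least $(1-2\sqrt\zeta)(1-e^{-\Lambda}+e^{-\Lambda}\mu)$.

By (4c), $\sum_{j\in T}x_{ij}\le\min\{1,\Phi(\Lambda)+\mu\}$. It remains to show that

$$
1-e^{-\Lambda}+e^{-\Lambda}\mu\ge\rho(q)\min\{1,\Phi(\Lambda)+\mu\}.
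$$

By piecewise linearity in $\mu$, it suffices to check $\mu=1-\Phi(\Lambda)$ and $\mu=0$. The first case follows from the definition of $\rho$. In the second case, concavity of $1-e^{-\Lambda}$ reduces the claim to $\Lambda=kq$. There, by (3),

$$
1-e^{-kq}=(1-e^{-q})\sum_{l<k}e^{-lq}\ge(1-e^{-q})\sum_{l<k}\delta^l=\frac{1-e^{-q}}q\,\Phi(kq)\ge\rho(q)\Phi(kq).
$$

Together with Lemma 5, this proves both guarantees for divisible protection.

*Rounding.* Let $n=1$, and keep the offers fixed in each scenario. The value (10) is a non-decreasing submodular function of the set of surviving facilities. Between consecutive integers, each survival probability is affine and non-decreasing in $y_j$.

On the unit cube containing $\boldsymbol y$, the expected value of the shipping rule is therefore multilinear, with non-positive mixed second derivatives. It is convex along every move in Step 2, so its expectation does not decrease. Step 3 does not decrease it either, and respects the budget because $b$ is an integer. Finally, $\mathcal Q$ is always at least the expected value of the shipping rule. □

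*Proof.* **Lemma 6.** Fix $k\ge1$, and put $\mu=\mathbb EY_k=1-\delta^k\in[q,1]$.

*Large $q$.* Write $Y_k=P_0+Z$, so that $\mathbb EZ=\mu-q$. Then $\mathbb E\min\{1,Y_k\}=1-e^{-q}\,\mathbb E(1-Z)_+$, and hence

$$
\frac{\mathbb E\min\{1,Y_k\}}{\mu}=e^{-q}+\frac{1-(1+q)e^{-q}}{\mu}-\frac{e^{-q}}{\mu}\,\mathbb E(Z-1)_+\ge1-qe^{-q}-\mathbb E(Z-1)_+ .
$$

Here we used $e^{-q}\le q\le\mu\le1$, which holds for $q\ge2/3$.

The jumps of $Z$ and its mean are at most $\delta\le1/r$. By (9), replacing all jumps by jumps of size $1/r$, while keeping the mean, cannot decrease $\mathbb E(Z-1)_+$. Neither can raising the mean to $1/r$. For a Poisson variable $P$ with mean 1, it follows that

$$
\mathbb E(Z-1)_+\le\frac1r\,\mathbb E(P-r)_+\le\frac1r\,\mathbb E\binom{P}{r+1}=\frac1{r\,(r+1)!}.
$$

*Small $q$.* If $\mu\le1/2$, comparison with unit jumps in (9) gives $\mathbb E\min\{1,Y_k\}\ge1-e^{-\mu}\ge\frac34\mu$.

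Otherwise let $x=\delta^k<1/2$ and $Y_\infty=\sum_{l\ge0}\delta^lP_l$. The variable $Y_\infty-Y_k$ is independent of $Y_k$ and has mean $x$. Jensen's inequality gives

$$
\mathbb E(1-Y_k)_+\le\mathbb E(1+x-Y_\infty)_+ .
$$

As $q\to0$, the Laplace transform of $Y_\infty$ satisfies

$$
\exp\Big(-q\sum_{l\ge0}\big(1-e^{-s\delta^l}\big)\Big)\longrightarrow\exp\Big(-\int_0^1\frac{1-e^{-s\xi}}{\xi}\,d\xi\Big).
$$

The limit is the transform of the Dickman distribution, whose density is at most $e^{-\gamma}$ (Arratia *et al.*, 2003). The functions $a\mapsto\mathbb E(a-Y_\infty)_+$ are 1-Lipschitz, so they converge uniformly on $[1,3/2]$. With $\beta_0=1-e^{-\gamma}/2$, we obtain, uniformly in $k$,

$$
\mathbb E\min\{1,Y_k\}\ge1-(1-\beta_0)(1+x)^2-o(1)\ge\beta_0(1-x)-o(1).
$$

The last step holds because $(1-\beta_0)(2+x)\le\frac52(1-\beta_0)<\beta_0$. Dividing by $\mu=1-x>1/2$ completes the proof. □
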